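\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}

\title{Single-shot multiple descriptions:\\ the worst-case gap to block coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one description, a variable-length quantizer that sees a single source letter comes within a logarithmic term of the best block code. We determine how badly this fails with $K$ descriptions. We compare the minimum total entropy of the descriptions of one letter with the minimum sum rate of block coding, in the worst case over memoryless sources and fidelity constraints, as the rate grows. For two descriptions the worst ratio is exactly $3/2$. This is also the worst ratio of the Zhang--Berger sum rate to the optimal sum rate, and extending their formula to a fixed number of letters does not lower it. For $K$ descriptions with a separate constraint for each subset, the worst ratio is of order $K/\log\log K$. Under one joint constraint on all reproductions it is exactly $(K+1)/2$. The lower bounds come from specially constructed finite-alphabet sources under guaranteed distortion.
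\end{abstract}

\section{Introduction}

A variable-length \emph{quantizer with $K$ descriptions} maps a random variable $X\in\set X$, possibly using private randomness, to discrete random variables $M_1,\ldots,M_K$. Any nonempty subset $\set S\subseteq[K]$ of the descriptions may reach the receiver, which then outputs $Y_{\set S}=\mathsf g_{\set S}(M_{\set S})\in\set Y_{\set S}$. Each subset has its own distortion measure $\mathsf d_{\set S}\colon\set X\times\set Y_{\set S}\to\mathbb R_+$ and threshold $d_{\set S}$. The least total entropy compatible with these constraints is
\begin{equation}
H_X\triangleq\inf\Big\{\sum_{k=1}^K H(M_k)\colon\ \E{\mathsf d_{\set S}(X,Y_{\set S})}\le d_{\set S}\ \text{for all }\set S\Big\}. \label{eq:H}
\end{equation}
Indicator distortion measures give excess distortion constraints, and indicators with zero thresholds give \emph{guaranteed distortion}. Let $H_{X^n}$ be the same quantity for $n$ independent copies of $X$, with each distortion averaged over the letters. The minimum sum rate of block coding is
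\begin{equation}
\bar H_X\triangleq\inf_{n\ge1}\frac1n H_{X^n}, \label{eq:Hbar}
\end{equation}
which we assume to be finite.\footnote{On finite alphabets, $\bar H_X$ is also achievable in the classical fixed-length sense: repeat a block code many times and keep only the typical sequences of descriptions.}

For $K=1$, one mutual information minimization describes both \eqref{eq:H} and \eqref{eq:Hbar}. It equals $\bar H_X$, and $H_X$ exceeds it by at most a logarithmic term. This is shown in \cite{posner,kostina} for guaranteed distortion, in \cite{kostina} for excess distortion, and in \cite{lielgamal} for expected distortion; see \cite{flamich} for a refinement. Thus, for data of high information content, almost nothing is lost by compressing one object at a time. We ask whether this remains true with several descriptions, where no formula for $\bar H_X$ is known. The loss is measured by
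\begin{equation}
\rho_K\triangleq\lim_{r\to\infty}\ \sup\Big\{\frac{H_X}{\bar H_X}\colon\ r\le\bar H_X<\infty\Big\}, \label{eq:rho}
\end{equation}
where the supremum is over sources, distortion measures and thresholds. The results just cited say that $\rho_1=1$. We prove that
\begin{equation}
\rho_2=\frac32,\qquad \rho_K=\Theta\Big(\frac K{\log\log K}\Big)\quad\text{as }K\to\infty. \label{eq:main}
\end{equation}
The gap has a simple cause. Reproductions that fit together may have to be statistically dependent, and dependence between descriptions costs rate. A block code can use one tuple of reproductions for all its letters, and so pay for the dependence once.

The standard achievable regions for two descriptions are those of El Gamal and Cover \cite{egc} and of Zhang and Berger \cite{zb}; see also \cite{vkg,wang}. They are optimal for the quadratic Gaussian problem \cite{ozarow} and when there is no excess rate \cite{ahlswede}. Under squared error they are within a constant number of bits of optimal for all sources \cite{lastras}. Whether the Zhang--Berger region is exactly optimal is the subject of the recent preprint \cite{tightness}, and we claim no priority for the bare fact that it can be suboptimal. Our contribution is the size of the gap. For general distortion measures its sum rate can be too large by a factor approaching $3/2$, and never by more. For three or more descriptions, structured codes are known to improve on the usual random codes \cite{shirani}. Our converses apply to all single-shot codes, structured or not. In communication complexity, savings from solving many instances together are known as amortization \cite{fknn}.

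The results concern the sum rate only. The extremal sources have large alphabets and tailored distortion measures, and we do not determine $\rho_K$ exactly for $K\ge3$.

Section~\ref{sec:two} treats two descriptions, Section~\ref{sec:many} many descriptions, and Section~\ref{sec:joint} a joint constraint on all the reproductions.

Alphabets are Polish, all maps are measurable, and logarithms are binary. We write $[K]=\{1,\ldots,K\}$ and $M_{\set S}=(M_k)_{k\in\set S}$. Constants in $O(\cdot)$ are absolute, and those in $O_K(\cdot)$ depend only on $K$.

\section{Two descriptions}
\label{sec:two}

For $K=2$, the mutual information proxy is the Zhang--Berger sum rate, which we write in the form of \cite{vkg,wang}:
\begin{equation}
R_X\triangleq\inf\big\{2I(X;W)+I(X;Y_1,Y_2,Y_{12}|W)+I(Y_1;Y_2|W)\big\}. \label{eq:R}
\end{equation}
The infimum is over kernels $P_{WY_1Y_2Y_{12}|X}$ that meet the three fidelity constraints. This proxy describes the single-shot problem accurately. That fact is due, up to the constants, to Li and El Gamal \cite{lielgamal}, and we include their short argument.

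\begin{thm}[two descriptions: quantizer entropy]
\label{thm:proxy}
\begin{equation}
R_X\le H_X\le R_X+10\log(R_X+1)+46. \label{eq:proxy}
\end{equation}
\end{thm}

\begin{proof}
Given a feasible quantizer, take $W$ constant. The objective in \eqref{eq:R} is then at most $H(M_1,M_2)+I(M_1;M_2)=H(M_1)+H(M_2)$, which gives the lower bound.

For the upper bound we use Lemma~\ref{lem:sim} in Appendix~\ref{apx:tools}. With common randomness, it lets an encoder that knows $(A,C)$ convey a sample of $B$ to a decoder that knows $C$, by an index of entropy at most $\phi(I(A;B|C))$, where
\begin{equation}
\phi(r)\triangleq r+2\log(r+1)+8 . \label{eq:phi}
\end{equation}
Fix a feasible kernel and apply the lemma four times, with $(A;B|C)$ equal in turn to
\[
(X;W),\qquad (X;Y_1|W),\qquad (X,Y_1;Y_2|W),\qquad (X;Y_{12}|W,Y_1,Y_2).
\]
Call the indices $J_1,\ldots,J_4$, and let $M_1=(J_1,J_2)$ and $M_2=(J_1,J_3,J_4)$. The four mutual informations, with the first counted twice, add up to the objective in \eqref{eq:R}. Lemma~\ref{lem:derand} removes the common randomness at a cost of $6$ bits.
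\end{proof}

To compare with block coding, fix a feasible quantizer $(M_1,\ldots,M_K)$ for $X^n$, with any $K$. Put
\[
R_k\triangleq\frac1nH(M_k),\qquad R(\set P)\triangleq\sum_{k\in\set P}R_k .
\]
Let $\tau$ be uniform on $[n]$ and independent of everything else. Let $X=X_\tau$ and $Q=(\tau,X^{\tau-1})$, and let $Y_{\set S}$ be letter $\tau$ of the output of decoder $\set S$. Then $Q$ is independent of $X$, each $Y_{\set S}$ is a function of $(Q,M_{\set S})$, and the single-letter fidelity constraints hold. By the chain rule,
\begin{equation}
I(X;M_{\set P}|Q,M_{\set U})=\frac1nI(X^n;M_{\set P}|M_{\set U})\le R(\set P)\qquad\text{for all }\set P,\set U\subseteq[K]. \label{eq:single}
\end{equation}

\begin{thm}[two descriptions: minimal mutual information]
\label{thm:threehalves}
\begin{equation}
\bar H_X\le R_X\le\tfrac32\bar H_X .
\end{equation}
\end{thm}

\begin{proof}
The first inequality is the achievability theorem of \cite{zb}. It also follows from \eqref{eq:proxy} applied to $X^n$, because $R_{X^n}\le nR_X$. For the second, take a block code with, say, $R_1\le R_2$, and choose $W=(Q,M_1)$ in \eqref{eq:R}. The last term vanishes, and by \eqref{eq:single} the other two add up to at most $2R_1+R_2\le\frac32(R_1+R_2)$.
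\end{proof}

This choice of $W$ merely copies the shorter description into the longer one. We now construct a source for which no single-shot code does substantially better. The construction is given for every $K\ge2$, since it is used again later.

Let $L$ be a large integer, and set
\begin{equation}
\begin{gathered}
n=L^4,\qquad \eta=2^{-L^3},\qquad N=2^{nL}\eta^{-K},\\
\epsilon=2^{K+1}\eta,\qquad D=2\lceil\log (KN)\rceil+6,\qquad \sigma=K2^{K-1}.
\end{gathered}
\label{eq:param}
\end{equation}
Note that $\log D=O_K(\log L)$. Consider the vertex set $[K]\times[N]$, and call the first coordinate of a vertex its \emph{color}. The source letter $X$ is a random set of vertices such that
\begin{equation}
\Prob{\set T\subseteq X}=2^{-L|\set T|}\qquad\text{whenever }|\set T|\le\sigma. \label{eq:source}
\end{equation}
For example, $X$ may contain each vertex independently with probability $2^{-L}$.\footnote{A letter made of $O_K(L^5)$ fair bits also suffices. Identify the vertices with distinct elements of the field of size $2^{\lceil\log (KN)\rceil}$, draw a uniformly random polynomial of degree less than $\sigma$, and keep the vertices at which the first $L$ bits of its value are zero.}

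\begin{lemma}
\label{lem:graph}
There is a graph $G$ on $[K]\times[N]$, with no edges between vertices of equal color, such that:
\begin{enumerate}
\item[(i)] every set of at most $1/\eta$ vertices can be ordered so that each of its vertices has at most $D$ earlier neighbors in the set;
\item[(ii)] the intersection of $n$ independent copies of $X$ contains a $K$-clique of $G$ with probability at least $1-\epsilon$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{apx:graph}. Fix such a graph. Decoder $\set S$ outputs one vertex of each color in $\set S$. Its distortion is $0$ if these vertices form a clique contained in $X$, and $1$ otherwise. As an exception, all distortions are $0$ if $X$ contains no $K$-clique; by (ii) this has probability at most $\epsilon$. All thresholds are $0$. We call this guaranteed distortion problem the \emph{clique source}.

A block code of length $n$ looks for one $K$-clique that lies in all $n$ letters. It sends the vertex of color $k$ as description $k$, and each decoder repeats the vertices it receives $n$ times. If there is no such clique, the encoder raises a flag and sends a separate clique for each letter (an arbitrary tuple for a letter that has none). Hence $H(M_k)\le1+(1+\epsilon n)\log N$. Since $\log N=nL+KL^3$, we obtain
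\begin{equation}
\bar H_X\le KL+o(1)\qquad\text{as }L\to\infty\text{ with }K\text{ fixed}. \label{eq:block}
\end{equation}

\begin{thm}[two descriptions: worst-case source]
\label{thm:two}
For $K=2$, the clique source satisfies $\bar H_X\le2L+o(1)$ and
\begin{equation}
\frac1\ell H_{X^\ell}\ \ge\ \frac1\ell R_{X^\ell}\ \ge\ 3L-O(\log L)\qquad\text{for all }1\le\ell\le L. \label{eq:two}
\end{equation}
Consequently $\rho_2=\frac32$. Moreover, for every fixed $\ell$, the supremum of $R_{X^\ell}/(\ell\bar H_X)$ over all problems with $\bar H_X>0$ is $\frac32$.
\end{thm}

\begin{proof}
Fix a feasible quantizer for $X^\ell$. We first bound $H(M_1)+H(M_2)$ from below, and may assume that it is at most $3\ell L$. The idea is that either the decoders name three different vertices of a letter, or both descriptions nearly determine the same vertex.

We use two elementary facts. First, let $\set T_i\subseteq X_i$ be random sets of at most $\sigma=4$ vertices. By \eqref{eq:source}, each value of $(\set T_1,\ldots,\set T_\ell)$ has probability at most $2^{-L\sum_i|\set T_i|}$, so
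\begin{equation}
H(\set T_1,\ldots,\set T_\ell)\ge L\sum_{i=1}^\ell\E{|\set T_i|}. \label{eq:price}
\end{equation}
Second, outside the $m$ most likely values of a discrete random variable $V$, every value has probability at most $1/m$. Therefore
\begin{equation}
\Prob{V\text{ is not among its }m\text{ most likely values}}\le\frac{H(V)}{\log m}. \label{eq:popular}
\end{equation}

For letter $i$ the central decoder outputs two vertices. Let $\set P_i$ consist of the $1/(2\eta)$ most likely values of each of them, and order $\set P_i$ as in Lemma~\ref{lem:graph}(i). Call letter $i$ \emph{good} if $X_i$ contains an edge and both central outputs lie in $\set P_i$. By \eqref{eq:popular},
\begin{equation}
\Prob{\text{letter }i\text{ is not good}}\le\epsilon+\frac{6\ell L}{L^3-1}=O(1/L). \label{eq:good}
\end{equation}

If $X_i$ contains an edge, let $\set O_i$ be the set of all vertices output for letter $i$ by the three decoders. Otherwise let $\set O_i=\emptyset$. Then $\set O_i\subseteq X_i$, and $\set O_i$ takes at most two values given $(M_1,M_2)$. So \eqref{eq:price} gives
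\begin{equation}
H(M_1,M_2)\ge L\sum_i\E{|\set O_i|}-\ell. \label{eq:jointent}
\end{equation}

If letter $i$ is good and $|\set O_i|=2$, let $\set T_i$ consist of the earlier of these two vertices. Otherwise let $\set T_i=\emptyset$. In the first case the two side decoders output the two endpoints of the central edge. So, for either $k$, a nonempty $\set T_i$ consists of the output of side decoder $k$ or of one of its earlier neighbors in $\set P_i$. Given $M_k$, the set $\set T_i$ thus takes at most $D+2$ values. Writing $\set T=(\set T_1,\ldots,\set T_\ell)$ and using \eqref{eq:price} again,
\begin{align}
I(M_1;M_2)&\ge H(\set T)-H(\set T|M_1)-H(\set T|M_2)\notag\\
&\ge L\sum_i\E{|\set T_i|}-2\ell\log(D+2). \label{eq:common}
\end{align}

Every good letter has $|\set O_i|+|\set T_i|\ge3$. Adding \eqref{eq:jointent} and \eqref{eq:common} and applying \eqref{eq:good} yields $H_{X^\ell}\ge\ell(3L-O(\log L))$. Theorem~\ref{thm:proxy}, applied to $X^\ell$, now gives \eqref{eq:two}.

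By Theorem~\ref{thm:threehalves}, $\bar H_X\to\infty$ with $L$, so \eqref{eq:block} and \eqref{eq:two} show that both ratios in the statement are at least $\frac32$. The matching upper bounds follow from Theorems~\ref{thm:proxy} and~\ref{thm:threehalves} and from $R_{X^\ell}\le\ell R_X$.
\end{proof}

Theorem~\ref{thm:two} also shows that Ahlswede's result for no excess rate \cite{ahlswede} has no approximate version that is uniform in the alphabets. The event $\{Y_{12}\subseteq X\}$ has probability at least $1-\epsilon$ under a feasible kernel, and probability $2^{-2L}$ under the product of the marginals. By data processing, the central decoder alone needs rate $2L-o(1)$. The excess rate of the block code therefore tends to zero, while that of \eqref{eq:R} is at least $L-O(\log L)$.

\section{Many descriptions}
\label{sec:many}

Copying each description into all the longer ones costs a factor of at most $(K+1)/2$. For large $K$ one can do better, because different decoders need not work from the same simulated copy of the block code.

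\begin{thm}[many descriptions: quantizer entropy]
\label{thm:upper}
Let $t$ be a positive integer with $t^{3\cdot2^{t-1}}\le K$. For every source and all fidelity constraints as in \eqref{eq:H},
\begin{equation}
H_X\le\min\Big\{\frac{K+1}2,\ \frac Kt+\frac{2K}{t^2}\Big\}\,\bar H_X+O_K\big(\log(\bar H_X+2)\big). \label{eq:upper}
\end{equation}
In particular, $\rho_K\le(1+o(1))K/\log\log K$ as $K\to\infty$.
\end{thm}

\begin{proof}
Fix a block code of sum rate $R=R([K])$, and form the variables in \eqref{eq:single}. By Lemma~\ref{lem:derand} we may use common randomness, and we include $Q$ in it.

Consider a finite rooted tree whose non-root nodes are labeled by subsets of $[K]$. Process the nodes from the root down. At a node with label $\set P$, let $\set U$ be the union of the labels of its proper ancestors. Apply Lemma~\ref{lem:sim}, with fresh common randomness, to $(X;M_{\set P}|Q,M_{\set U})$, using the copy of $M_{\set U}$ generated at the ancestors. This extends that copy to a copy of $M_{\set U\cup\set P}$ with the correct joint law with $(X,Q)$. By \eqref{eq:single}, the index of the node has entropy at most
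\[
\phi(R(\set P))\le R(\set P)+2\log(R+1)+8 .
\]
Decoder $\set S$ meets its constraint if it knows the indices along a path from the root whose labels cover $\set S$. Our trees have size depending only on $K$, so it remains to add up the terms $R(\set P)$.

For the first bound, number the descriptions so that $R_1\le\cdots\le R_K$. Use a single path labeled $\{1\},\ldots,\{K\}$, and let description $k$ carry the first $k$ indices. Decoder $\set S$ uses description $\max\set S$. The total is
\begin{equation}
\sum_{k=1}^K(K-k+1)R_k\le\frac{K+1}2R. \label{eq:path}
\end{equation}

For the second bound we serve small and large sets separately.

\emph{Sets with $|\set S|\le t$.} Let $w=t^3$ and $u_j=w^{2^{j-1}}\le K$ for $j\in[t]$. Choose a partition $\Pi_j$ of $[K]$ into at most $u_j$ cells, each of size at most $\lceil K/u_j\rceil\le2K/u_j$. Give every node at depth $j-1$ one child for each cell of $\Pi_j$, labeled by that cell. Description $k$ carries the indices of all nodes whose labels contain $k$. Decoder $\{k_1,\ldots,k_m\}$, $m\le t$, follows the path whose $j$th label is the cell of $\Pi_j$ containing $k_j$, and reads the $j$th index from description $k_j$. There are at most $u_1\cdots u_{j-1}=u_j/w$ nodes at depth $j-1$, so the total is at most
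\[
\sum_{j=1}^t\frac{u_j}w\sum_{\set P\in\Pi_j}|\set P|\,R(\set P)\le\frac{2tK}wR=\frac{2K}{t^2}R .
\]

\emph{Sets with $|\set S|>t$.} Add a child of the root labeled $[K]$, and spread its index $J$ over the descriptions with an erasure code, as in \cite{pet}. Let $b=\lceil\log(K+1)\rceil$, and write $J$ in base $2^{bt}$ using $\nu\le1+(\log J)/(bt)$ digits. View each digit as a polynomial of degree less than $t$ over the field of size $2^b$. Description $k$ carries the values of these $\nu$ polynomials at the $k$th field element. Any $t$ descriptions determine $J$. Since $\E{\log J}\le\phi(R)$, each share has entropy at most
\[
b\,\E{\nu}+H(\nu)\le\frac Rt+O_K(\log(R+2)).
\]

Adding the two parts and letting $R\downarrow\bar H_X$ proves \eqref{eq:upper}. The largest admissible $t$ is $(1+o(1))\log\log K$.
\end{proof}

The doubly exponential branching in this tree limits the saving to a factor of order $\log\log K$. No other single-shot code avoids this limit.

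\begin{thm}[many descriptions: worst-case source]
\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $K\ge4$, the clique source satisfies $\bar H_X\le KL+o(1)$ and
\begin{equation}
H_X\ge\frac{cK^2}{\log\log K}\,L-O_K(\log L). \label{eq:lower}
\end{equation}
Consequently $\rho_K=\Theta(K/\log\log K)$.
\end{thm}

The proof passes through a combinatorial object. A \emph{chain system} is a finite partially ordered set, with elements colored by $[K]$, together with a chain $\set C_{\set S}$ for each nonempty $\set S\subseteq[K]$. The chain $\set C_{\set S}$ consists of one element of each color in $\set S$. For $\set U\subseteq[K]$, let
\begin{equation}
\set T_{\set U}\triangleq\{v\colon v\preceq v'\text{ for some }v'\in\set C_{\set S}\text{ with }\set S\subseteq\set U\}.
\end{equation}
Numbers $r_1,\ldots,r_K$ are \emph{weights} for the system if
\begin{equation}
|\set T_{\set U}|\le\sum_{k\in\set U}r_k\qquad\text{for all }\set U\subseteq[K]. \label{eq:weights}
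\end{equation}
In the application, $\set T_{\set U}$ is a set of vertices of $X$ that the descriptions in $\set U$ nearly determine, and \eqref{eq:weights} says that each such vertex costs about $L$ bits.

\begin{lemma}
\label{lem:reduce}
Consider a feasible quantizer for the clique source with $\sum_kH(M_k)\le K^2L$. There is a number $\gamma=O_K(\log L)$ for which the following holds with probability $1-O_K(1/L)$. The output vertices can be partially ordered so that the cliques $\set C_{\set S}=Y_{\set S}$ form a chain system with weights
\begin{equation}
r_k=\frac1L\Big(\log\frac1{P_{M_k}(M_k)}+\gamma\Big). \label{eq:rk}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:chain}
There is an absolute constant $c\in(0,1]$ such that, for $K\ge4$, all weights of every chain system satisfy $\sum_kr_k\ge cK^2/\log\log K$.
\end{lemma}

These lemmas are proved in Appendices~\ref{apx:reduce} and~\ref{apx:chain}.

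\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound on $\bar H_X$ is \eqref{eq:block}. For \eqref{eq:lower}, we need only consider quantizers with $\sum_kH(M_k)\le K^2L$. By the two lemmas, with probability $1-O_K(1/L)$,
\[
\sum_{k=1}^K\log\frac1{P_{M_k}(M_k)}\ge\frac{cK^2}{\log\log K}\,L-K\gamma .
\]
The left side is always nonnegative, so taking expectations gives \eqref{eq:lower}. By Theorem~\ref{thm:upper}, $\bar H_X\to\infty$ with $L$, and hence $\rho_K\ge cK/\log\log K$. Theorem~\ref{thm:upper} supplies the matching upper bound.
\end{proof}

\section{Joint distortion}
\label{sec:joint}

Now replace the separate constraints in \eqref{eq:H} by one constraint $\E{\mathsf d(X,(Y_{\set S})_{\set S})}\le d$ on all the reproductions together, as in coordination problems \cite{cuff}. Let $\rho_K^{\mathrm j}$ be the resulting counterpart of \eqref{eq:rho}. Decoders can no longer be served from different copies, and the saving of Section~\ref{sec:many} disappears.

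\begin{thm}[joint distortion: worst-case ratio]
For every $K\ge2$,
\begin{equation}
\rho_K^{\mathrm j}=\frac{K+1}2 .
\end{equation}
\end{thm}

\begin{proof}
In the scheme leading to \eqref{eq:path}, all decoders use the same copy of $M_{[K]}$. The scheme therefore preserves the joint law of $X$ and all the reproductions, and $\rho_K^{\mathrm j}\le(K+1)/2$.

For the converse, take the clique source and require in addition that $Y_{\set S}\subseteq Y_{[K]}$ for every $\set S$. The block code behind \eqref{eq:block} meets this requirement. Lemma~\ref{lem:reduce} still applies, and now every $\set C_{\set S}$ lies in the chain $\set C_{[K]}$. If the $j$th lowest element of that chain has color $k$, then $r_k\ge|\set T_{\{k\}}|\ge j$. Hence $\sum_kr_k\ge K(K+1)/2$. Taking expectations as before, every feasible quantizer has total entropy at least $\frac12K(K+1)L-O_K(\log L)$. Comparing with \eqref{eq:block} completes the proof.
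\end{proof}

\appendices

\section{Simulation and common randomness}
\label{apx:tools}

Both tools in this appendix come from \cite{lielgamal}.

\begin{lemma}
\label{lem:sim}
Let $I(A;B|C)\le r<\infty$. There exist a random variable $Z$ independent of $(A,C)$, a positive integer $J$ determined by $(A,C,Z)$, and a random variable $B'$ determined by $(J,C,Z)$, such that $(A,B',C)$ has the law of $(A,B,C)$ and
\[
\max\{\E{\log J},\,H(J)\}\le\phi(r).
\]
\end{lemma}

\begin{proof}
The strong functional representation lemma \cite[Th.~1]{lielgamal}, in the conditional form stated there, provides $Z$ independent of $(A,C)$ and a function $B'$ of $(A,C,Z)$ such that $(A,B',C)$ has the required law and
\[
H(B'|C,Z)\le h\triangleq r+\log(r+1)+4 .
\]
Given $(C,Z)$, list the values of $B'$ by decreasing probability, and let $J$ be the position of $B'$ in the list. The $j$th value has probability at most $1/j$, so $\E{\log J}\le h$. As in \cite[App.~B]{kostina}, condition on $\lfloor\log J\rfloor$ and bound its entropy by that of a geometric variable. This gives $H(J)\le h+\log(h+1)+\log e$. Since $h+1\le5(r+1)$, the right side is at most $\phi(r)$.
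\end{proof}

\begin{lemma}
\label{lem:derand}
Suppose that a quantizer meets the fidelity constraints when its encoder and decoders share a random variable $Z$ independent of $X$. Then $H_X\le\sum_kH(M_k)+K(K+1)$. The same holds under a joint constraint.
\end{lemma}

\begin{proof}
Each value $z$ defines a quantizer without common randomness. Record $\sum_kH(M_k|Z=z)$ and its expected distortions as a vector with at most $2^K$ coordinates. The mean of an integrable random vector lies in the convex hull of its values. By Carath\'eodory's theorem, it is a mixture of at most $2^K+1$ of them. The encoder draws one of these quantizers privately and names it in every description, using at most $K+1$ bits each time. Finally, $H(M_k|Z)\le H(M_k)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:graph}}
\label{apx:graph}

Join each pair of vertices of different colors independently with probability $\eta$.

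Property (i) is the local sparsity of random graphs, as used in \cite{erdos}. Let $a=D/2\ge3$. For $m\le1/\eta$, the probability that some $m$ vertices span at least $am$ edges is at most
\[
(KN)^m\Big(\frac{em\eta}{2a}\Big)^{am}\le(KN2^{-a})^m\le8^{-m}.
\]
So, with probability at least $6/7$, every nonempty set of at most $1/\eta$ vertices contains a vertex with fewer than $D$ neighbors in the set. Placing that vertex last and repeating gives the required order.

For (ii), let $\Gamma$ count the $K$-cliques in the intersection of the $n$ copies, and let $q=2^{-nL}$. By \eqref{eq:source}, any $m\le2K\le\sigma$ vertices lie in the intersection with probability $q^m$. Two cliques that share $j$ vertices share $\binom j2$ edges. Since $Nq=\eta^{-K}$, averaging over both the graph and the source gives
\[
\frac{\operatorname{Var}\Gamma}{(\E\Gamma)^2}\le\sum_{j=1}^K\binom Kj(Nq)^{-j}\eta^{-\binom j2}\le\sum_{j=1}^K\binom Kj\eta^j\le2^K\eta=\frac\epsilon2 .
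\]
Thus $\Prob{\Gamma=0}\le\epsilon/2$. By Markov's inequality, the graph satisfies (ii) with probability at least $1/2$. Some graph therefore satisfies both (i) and (ii).

\section{Proof of Lemma~\ref{lem:reduce}}
\label{apx:reduce}

Altogether the decoders output $\sum_{\set S}|\set S|=\sigma$ vertices, counted with repetition. Each is a random variable of entropy at most $K^2L$. Let $\set P$ consist of the $\lfloor1/(\sigma\eta)\rfloor$ most likely values of each, and order $\set P$ as in Lemma~\ref{lem:graph}(i). Let $\set E$ be the event that $X$ contains a $K$-clique and all output vertices lie in $\set P$. By \eqref{eq:popular}, $\Prob{\set E}\ge1-O_K(1/L^2)$.

On $\set E$, the set $\set O$ of output vertices is contained in $X$. For $v,v'\in\set O$, write $v\preceq v'$ if $v$ can be reached from $v'$ by zero or more steps, each going to an earlier neighbor in $\set O$. This is a partial order in which every clique is a chain, so the outputs form a chain system.

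Fix a nonempty $\set U$. The value $m_{\set U}$ of $M_{\set U}$ determines the outputs of all decoders $\set S\subseteq\set U$. Every element of $\set T_{\set U}$ is reached from one of these outputs in fewer than $\sigma$ steps, with at most $D$ choices per step. Hence, on $\set E$, the set $\set T_{\set U}$ belongs to a family $\set F(m_{\set U})$ of at most
\[
\Lambda\triangleq\big(\sigma(D+1)^\sigma+1\big)^\sigma
\]
sets, each of size at most $\sigma$. Using \eqref{eq:source},
\[
\E{1_{\set E}\,2^{L|\set T_{\set U}|}\prod_{k\in\set U}P_{M_k}(M_k)}
\le\sum_{m_{\set U}}\prod_{k\in\set U}P_{M_k}(m_k)\sum_{\set T\in\set F(m_{\set U})}2^{L|\set T|}\,\Prob{\set T\subseteq X}\le\Lambda .
\]
Let $\gamma=\log(\Lambda L)=O_K(\log L)$. By Markov's inequality and a union bound, with probability at least $\Prob{\set E}-2^K/L$ the event $\set E$ occurs and
\[
L|\set T_{\set U}|\le\sum_{k\in\set U}\log\frac1{P_{M_k}(M_k)}+\gamma\qquad\text{for all nonempty }\set U .
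\]
This implies \eqref{eq:weights} for the numbers \eqref{eq:rk}.

\section{Proof of Lemma~\ref{lem:chain}}
\label{apx:chain}

We draw a random decoder and freeze its colors one at a time, in the spirit of round elimination \cite{mnsw}. We track the probability that an element high in its chain stays the same when the unfrozen colors are redrawn. Each round raises this probability to roughly its square root. After about $\log\log K$ rounds it is so large that many colors must occur below that element.

\subsection{Setup}

Let $r=\frac2K\sum_kr_k$, and let $\set K$ be the set of colors with $r_k\le r$. Then $|\set K|\ge K/2$, and $|\set T_{\set U}|\le r|\set U|$ for all $\set U\subseteq\set K$. Put
\begin{equation}
t=2\lceil\log\log K\rceil+4,\qquad\delta=\frac{tr}{|\set K|},\qquad\beta=2^{8t},\qquad F_j=\beta^2K^{2^{2-j}}.
\end{equation}
Then $F_1=\beta^2K^2$, $F_{j+1}=\beta\sqrt{F_j}$ and $F_{t/2}\le2\beta^2$. It suffices to bound $\delta$ below by an absolute constant, so we assume $\delta\le1$.

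Let $s=(s_1,\ldots,s_t)$ be uniform on $\set K^t$, and let $\mathsf c_i(s)$ be the element of color $s_i$ in the chain $\set C_{\{s_1,\ldots,s_t\}}$. For $h\in\set I\subseteq[t]$ and an element $v$, define
\begin{equation}
\set A(\set I,h,v)\triangleq\{s\colon\ \mathsf c_h(s)=v,\ \ \mathsf c_i(s)\preceq v\text{ for all }i\notin\set I\}.
\end{equation}
If $s\in\set A(\set I,h,\mathsf c_h(s))$, let $\pi(s;\set I,h)$ be the probability that $s$ stays in this same set when its coordinates outside $\set I$ are redrawn. Otherwise let $\pi(s;\set I,h)=0$. Let $\pi_j(s)$ be the maximum of $\pi(s;\set I,h)$ over all $h\in\set I$ with $|\set I|=j$.

At most $tr$ elements lie at or below $\mathsf c_h(s)$, because they all belong to $\set T_{\{s_1,\ldots,s_t\}}$. For $s$ to stay in the set, each redrawn coordinate must be the color of one of them. Therefore
\begin{equation}
\pi_j(s)\le\delta^{t-j}\qquad\text{for every }s. \label{eq:piupper}
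\end{equation}

Every $s$ lies in $\set A(\{h\},h,\mathsf c_h(s))$ when $h$ is a position of the top element of its chain. Given $h$ and $s_h$, there are at most $|\set T_{\set K}|\le K^2$ possible values of $\mathsf c_h(s)$. Summing over those whose sets have conditional probability less than $1/F_1$, we get
\begin{equation}
\Prob{\pi_1(s)<1/F_1}\le tK^2/F_1=t/\beta^2. \label{eq:start}
\end{equation}

\subsection{One round}

Fix $h\in\set I$ with $|\set I|=j<t/2$, write $F=F_j$, and let
\[
\Omega\triangleq\Big\{s\colon\ \pi(s;\set I,h)\ge\frac1F,\ \ \pi_{j+1}(s)<\frac1{\beta\sqrt F}\Big\}.
\]
We claim that
\begin{equation}
\Prob\Omega\le7t^2/\sqrt\beta. \label{eq:round}
\end{equation}
We prove this conditionally on an arbitrary value of $s_{\set I}$. For the rest of this subsection, all sets of tuples and all probabilities refer to that value.

Let $\Omega_v=\{s\in\Omega\colon\mathsf c_h(s)=v\}$, so that $\Omega_v\subseteq\set A(\set I,h,v)$. The sets $\set A(\set I,h,v)$ are disjoint, and those that meet $\Omega$ have probability at least $1/F$. So at most $F$ of the sets $\Omega_v$ are nonempty. Call $v$ \emph{heavy} if $\Prob{\Omega_v}\ge1/(\beta F)$. The elements that are not heavy contribute at most $1/\beta$ to $\Prob\Omega$.

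\emph{Few elements lie below the heavy ones.} Let $v$ be heavy, and put $\omega=\Prob{\Omega_v}$. For $i\notin\set I$ we have $\Omega_v\subseteq\set A(\set I\cup\{i\},h,v)$. The bound on $\pi_{j+1}$ in the definition of $\Omega$ then gives
\begin{equation}
\Prob{\Omega_v\mid s_i=a}\le\frac1{\beta\sqrt F}\qquad\text{for all }i\notin\set I,\ a\in\set K. \label{eq:spread}
\end{equation}
For each $i\notin\set I$, draw $u=\lceil t\sqrt{\beta F}\rceil$ independent uniform colors from $\set K$. Choosing one draw for each $i$ gives $u^{t-j}$ tuples. Let $\Gamma$ count those that lie in $\Omega_v$, so that $\E\Gamma=u^{t-j}\omega$. The probability that two such tuples both lie in $\Omega_v$ is $\omega^2$ if they share no draw. It is at most $\omega/(\beta\sqrt F)$ if they share exactly one, by \eqref{eq:spread}, and at most $\omega$ in all cases. Since $1/\omega\le\beta F$,
\[
\frac{\E{\Gamma^2}}{(\E\Gamma)^2}\le1+\frac tu\sqrt F+\beta F\sum_{m\ge2}\binom tmu^{-m}\le1+\frac tu\sqrt F+\beta F\,\frac{t^2}{u^2}\le3 .
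\]
By the Cauchy--Schwarz inequality, $\Prob{\Gamma>0}\ge1/3$.

Let $\set U$ consist of all the drawn colors and the colors in $s_{\set I}$. Then $|\set U|\le tu$, so $|\set T_{\set U}|\le tur$. If $\Gamma>0$, then $v$ and everything below it belong to $\set T_{\set U}$. Let $\set W$ be the set of elements lying at or below some heavy element. Each member of $\set W$ belongs to $\set T_{\set U}$ with probability at least $1/3$, whence
\begin{equation}
|\set W|\le3tur=3u\delta|\set K|\le6t\sqrt{\beta F}\,|\set K|. \label{eq:W}
\end{equation}

\emph{The heavy elements contribute little.} Let $s\in\Omega_v$ with $v$ heavy. Choose $i\notin\set I$ for which $w=\mathsf c_i(s)$ is highest. Then $w\in\set W$ and $s\in\set A(\set I\cup\{i\},i,w)$. Membership in this set forces coordinate $i$ to equal the color of $w$, so the set has probability
\[
\frac{\pi(s;\set I\cup\{i\},i)}{|\set K|}<\frac1{\beta\sqrt F\,|\set K|}.
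\]
The union of the heavy $\Omega_v$ is thus covered by at most $t|\set W|$ sets of at most this probability. By \eqref{eq:W}, it has probability at most $6t^2/\sqrt\beta$. Adding $1/\beta$ proves \eqref{eq:round}.

\subsection{Iteration}

There are at most $t2^t$ pairs $(\set I,h)$. The event in \eqref{eq:start} and all the events $\Omega$ together have probability at most
\[
\frac t{\beta^2}+\frac{7t^32^t}{2^{4t}}<1,
\]
because $t\ge6$. Choose $s$ outside all of them. Then $\pi_1(s)\ge1/F_1$, and for $j<t/2$ the inequality $\pi_j(s)\ge1/F_j$ implies $\pi_{j+1}(s)\ge1/F_{j+1}$. Combining this with \eqref{eq:piupper} gives
\[
\delta^{t/2}\ge\pi_{t/2}(s)\ge\frac1{2\beta^2}=2^{-16t-1}.
\]
Hence $\delta\ge2^{-33}$. Since $t\le8\log\log K$ for $K\ge4$, we conclude that
\[
\sum_{k=1}^Kr_k=\frac{K|\set K|\,\delta}{2t}\ge\frac{2^{-38}K^2}{\log\log K}.
\]

\end{document}
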